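# Combinatorial auctions with budget constraints that always have a pure equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how efficient a deterministic auction for indivisible items can be if it must have a pure Nash equilibrium for all valuations and budgets of the players. Efficiency is measured by the liquid welfare at pure equilibria, and bids are unrestricted. For additive valuations, a simple auction suffices: sell each item to the highest bidder at the second price, but charge at least half of the winning bid. This auction always has a pure equilibrium, its liquid price of anarchy is $3$, and its liquid price of stability is at most $2$. Among item-by-item auctions that always have a pure equilibrium, the worst-case liquid price of anarchy is at least $(3+\sqrt3)/2\approx 2.366$ for additive valuations, and is unbounded for submodular ones. Among arbitrary deterministic auctions that always have one, the optimal bound with private budgets is exactly $2$, for additive as well as for all monotone valuations. With known budgets it remains $2$ for unit-demand valuations. For additive valuations and known budgets, however, we achieve $\sqrt3$ for any number of players and items, and prove that no constant below $3/2$ is possible.

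## 1 Introduction

Selling each item in a separate auction is a common way to allocate items to budget-constrained agents. The efficiency of such auctions is measured by the *liquid welfare* [Dobzinski and Paes Leme, 2014; Syrgkanis and Tardos, 2013], which counts the value of each agent only up to her budget. Azar et al. [2017] showed that the pure equilibria of the simultaneous first and second price auctions (SFPA and SSPA) achieve half of the optimal liquid welfare, provided that the agents are fractionally-subadditive and bid conservatively. Voudouris [2020] extended this bound to subadditive agents and to a whole class $\mathcal S$ of simple auctions, and showed that VCG does no better. These results suggest that simplicity costs nothing.

However, a bound on pure equilibria says nothing about an instance that has none. Without budgets, SSPA always has a conservative equilibrium for fractionally-subadditive agents [Christodoulou et al., 2016]. With budgets, we will exhibit an additive instance in which no auction of $\mathcal S$ has one. Mixed equilibria are not an easy remedy: for the expected realized liquid welfare, the constant bounds of Azar et al. require each item to be split into linearly many shares, and fail otherwise. Dropping the assumption of conservative bidding does not help either.

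**Example 1.** In SSPA, let one agent bid more than every budget on every item, and let the others bid zero. This is an equilibrium of every instance, even if the winner has no value for anything. At the other extreme, SFPA needs no assumption on the bids to guarantee half of the optimum, but it may have no equilibrium. ∎

We call an auction *reliable* for a class of instances if each of them has a pure equilibrium. We study the following question: *what is the best liquid price of anarchy of a reliable auction, and can a simple auction achieve it?*

### 1.1 Our contribution

The table shows our bounds on the best pure liquid price of anarchy of a reliable deterministic auction. The entries are worst-case over the numbers of players and items and over the budgets.

| Auctions | Budgets | Additive | Submodular, subadditive, or monotone |
|---|---|---|---|
| item-by-item | private | between $2.366$ and $3$ | unbounded |
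| arbitrary | private | $2$ | $2$ |
| arbitrary | known | between $3/2$ and $\sqrt3$ | $2$ |

In Section 3 we consider the auction of $\mathcal S$ in which the winner of an item pays the larger of the second highest bid and half of her own bid. It is reliable for additive valuations. All its equilibria achieve a third of the optimal liquid welfare, and some equilibrium achieves half. To our knowledge, no deterministic item-by-item auction was previously known to be reliable with a bounded liquid price of anarchy for budget-constrained additive players.

In Section 4 we prove the lower bounds of the first row, for item-by-item auctions with arbitrary message spaces. In Section 5 we show that a more complex auction is reliable for all monotone valuations and has liquid price of anarchy $2$. So simplicity does have a cost once equilibria are required to exist.

Voudouris [2020] proved lower bounds of $2-\frac1n-\frac{n-1}{m}$ for private budgets and $\frac43-\frac{2}{3m}$ for known budgets, with $n$ subadditive players and $m$ items. He asked whether $2$ can be beaten with two players, or with few players and known budgets. For reliable deterministic auctions, we answer both questions negatively. The lower bound is $2$ already for $n=m=2$, with additive valuations if budgets are private and with unit-demand valuations if they are known. In Section 6 we show that additive valuations and known budgets together do break the barrier of $2$.

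The two intervals in the table remain open. The auctions of Sections 5 and 6 establish what is possible in principle; they use exponentially long messages and out-of-equilibrium fines.

### 1.2 Other related work

Caragiannis and Voudouris [2018] studied the best liquid price of anarchy of mechanisms for a divisible resource. Our lower bounds for arbitrary auctions use their method, also used by Voudouris [2020], of changing an instance while preserving an equilibrium. Our complex auctions adapt the unanimity construction of Nash implementation theory [Maskin, 1999]. For recent liquid welfare guarantees of specific auction formats, see Colini-Baldeschi et al. [2025] and Kroll et al. [2026].

Without budgets, conservative pure equilibria of SSPA may fail to exist for subadditive valuations [Bhawalkar and Roughgarden, 2011; Dütting and Kesselheim, 2017]. Also without budgets, Feldman et al. [2022] introduced *two-price equilibria*, in which the owner of an item faces a lower price than everyone else; see also the endowment equilibria of Babaioff et al. [2018]. The outcomes we construct in Section 3 are budget-constrained two-price equilibria with a fixed ratio between the two prices. Dughmi et al. [2016] handle budgets differently, by pricing lotteries.

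Competitive equilibria with budgets and indivisible items need not exist [Babaioff et al., 2021]. Barman et al. [2018] and Barman and Krishnamurthy [2019] obtain integral equilibria in additive Fisher markets by balancing spending up to one item. Our Lemma 2 belongs to this line, and uses pacing multipliers as in Conitzer et al. [2022]. Its additional feature is that players may ignore expensive items, which lets us respect every budget exactly. The accounting in Theorem 10 is inspired by the primal-dual algorithm of Chakrabarty and Goel [2010] for budgeted allocation.

## 2 Preliminaries

There are $n\ge2$ players and a set $M$ of $m\ge2$ items. Player $i$ has a budget $c_i\in(0,\infty)$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. We write $v_{ij}=v_i(\{j\})$. A valuation is

- *additive* if $v_i(S)=\sum_{j\in S}v_{ij}$,
- *unit-demand* if $v_i(S)=\max_{j\in S}v_{ij}$,
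- *submodular* if $v_i(S\cup\{j\})-v_i(S)\ge v_i(T\cup\{j\})-v_i(T)$ whenever $S\subseteq T$ and $j\notin T$, and
- *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$.

The first two classes are contained in the third, which is contained in the fourth. For a vector $p$ indexed by items, we write $p(S)=\sum_{j\in S}p_j$.

An *auction* receives a message from each player and deterministically outputs disjoint bundles $X_1,\dots,X_n$ and non-negative payments. Items may remain unsold. Every player has a *null message*, which guarantees that she pays nothing. Her utility is $v_i(X_i)$ minus her payment if the payment is at most $c_i$, and $-\infty$ otherwise. Until Section 6, the auction does not depend on the budgets.

An auction is *item-by-item* if it runs a separate single-item auction of this kind for every item, and adds up the payments. The class $\mathcal S$ consists of the item-by-item auctions in which messages are non-negative bids, a highest bidder wins, and only the winner pays. Her payment is continuous and non-decreasing in the bids, and is at most her own bid.

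An *equilibrium* is a pure Nash equilibrium, with no restriction on messages or deviations. Let $w_i(S)=\min\{v_i(S),c_i\}$. The *liquid welfare* of an allocation is $\mathrm{LW}(X)=\sum_i w_i(X_i)$, and $\mathrm{OPT}$ is its maximum over all allocations. Because of the null message, the payment of player $i$ in any equilibrium is at most $w_i(X_i)$.

Fix an auction and a class of instances. The auction is *reliable* if every instance has an equilibrium. Its *liquid price of anarchy* (LPoA) is the least $\rho$ such that $\mathrm{OPT}\le\rho\,\mathrm{LW}(X)$ in every equilibrium of every instance. Its *liquid price of stability* (LPoS) is the least $\rho$ such that this holds in some equilibrium of every instance.

## 3 Upper bounds for auctions in $\mathcal S$

For $\gamma\ge1$, the *markup auction* $\mathrm{MA}_\gamma$ gives each item to a highest bidder and charges her
$$\max\{\text{second highest bid},\ \text{highest bid}/\gamma\}.$$
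It belongs to $\mathcal S$, equals SFPA for $\gamma=1$, and tends to SSPA as $\gamma\to\infty$. The tie-breaking rule will not matter.

Given a partition $Y$ of the items and prices $p$, the *supporting bids* are as follows: the owner of item $j$ bids $\gamma p_j$, and everybody else bids $p_j$. If $p_j>0$, the owner wins $j$ and pays $p_j$. She cannot win it for less, and no other player can win it for less than $\gamma p_j$.

We first bound the LPoA by the usual deviation argument.

**Theorem 1.** *The LPoA of $\mathrm{MA}_\gamma$ is exactly $1+\gamma$, both for additive and for monotone valuations.*

*Proof.* Consider an equilibrium with allocation $X$, in which the winner of item $j$ pays $p_j$. All bids for $j$ are at most $\gamma p_j$. Let $O$ be an optimal allocation. We claim that
$$w_i(O_i)\le w_i(X_i)+\gamma p(O_i).$$
This is immediate if $v_i(X_i)\ge c_i$ or $\gamma p(O_i)\ge c_i$. Otherwise, for small $\delta>0$, player $i$ can afford to bid $\gamma p_j+\delta$ on each $j\in O_i$ and zero elsewhere. Hence $w_i(X_i)=v_i(X_i)\ge v_i(O_i)-\gamma p(O_i)-m\delta$, and the claim follows. Summing over the players and using $p(M)\le\mathrm{LW}(X)$ gives the upper bound.

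For the lower bound, let $\varepsilon\in(0,1)$. Player 1 has budget $1+\varepsilon$ and value $2$ for each of items 1 and 2. Player 2 has budget $\gamma$ and value $\gamma$ for item 1. All other values are zero. Give all items to player 1 at prices $(1,\varepsilon,0,\dots,0)$. The supporting bids form an equilibrium with liquid welfare $1+\varepsilon$, whereas $\mathrm{OPT}=1+\varepsilon+\gamma$. ∎

To prove existence we need a lemma about markets, stated in a form that will also serve in Section 6. Informally, player $i$ scales her values by a multiplier $\mu_i$, may ignore items that cost more than $\kappa_i$, and spends a target amount $L_i(\mu_i)$ up to one item.

**Lemma 2.** *For every player $i$, let $a_{ij}\ge0$ for $j\in M$, let $\kappa_i\in(0,\infty]$, and let $L_i:[0,1]\to(0,\infty)$ be continuous. Given prices $\pi$, define the load of a bundle by*
$$\lambda_i(S)=\pi(S)-\min\Big\{\kappa_i,\ \max_{j\in S}\pi_j\Big\},\qquad\lambda_i(\varnothing)=0 .$$
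*There exist a partition $Y$ of $M$, prices $\pi\ge0$ and multipliers $\mu\in(0,1]^n$ such that, for every $i$:*

*(a) $\pi_j\le\mu_ia_{ij}$ for every $j\in Y_i$;*

*(b) $\pi_j\ge\mu_ia_{ij}$ for every $j\in M$ with $\pi_j\le\kappa_i$;*

*(c) $\lambda_i(Y_i)\le L_i(\mu_i)$;*

*(d) $\mu_i=1$ or $\pi(Y_i)\ge L_i(\mu_i)$;*

*(e) if $\pi_j<\mu_ia_{ij}$, then $\pi(Y_i\cup\{j\})\ge L_i(\mu_i)+\kappa_i$.*

*Proof.* The load is continuous in $\pi$ and monotone under inclusion of bundles. Call $(\pi,\mu)\in\mathbb R_{\ge0}^m\times(0,1]^n$ *feasible* if some partition satisfies (a)–(c), and call such a partition a *witness*.

*A maximal feasible pair exists.* For small $\eta>0$, setting $\mu_i=\eta$ and $\pi_j=\eta\max_ia_{ij}$ is feasible: give each item to a player attaining the maximum. By (a), the feasible set is bounded.

The limit of a coordinatewise non-decreasing sequence of feasible pairs is feasible. Indeed, some partition is a witness infinitely often, and (a) and (c) pass to the limit. So does (b), because a limit price is at most $\kappa_i$ only if all its predecessors are.

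Now build a non-decreasing sequence of feasible pairs $z^t$ as follows. Choose $z^{t+1}$ so that its coordinate sum is within $2^{-t}$ of the supremum over all feasible pairs above $z^t$. The limit is feasible and coordinatewise maximal. We fix this pair $(\pi,\mu)$.

*Every witness satisfies (e).* Suppose $\pi_j<\mu_ia_{ij}$. By (b) we have $\pi_j>\kappa_i$, so $\lambda_i(Y_i\cup\{j\})=\pi(Y_i\cup\{j\})-\kappa_i$. If this were below $L_i(\mu_i)$, we could assign $j$ to $i$ and slightly raise $\pi_j$ while preserving (a)–(c). This contradicts maximality.

*Some witness satisfies (d).* Call a player *active* in a witness if she violates (d). Call item $j$ *tight* for $i$ if $\pi_j=\mu_ia_{ij}\le\kappa_i$. A *move* transfers to an active player $i$ an item $j\notin Y_i$ that is tight for her. After the move,
$$\lambda_i(Y_i\cup\{j\})\le\pi(Y_i)<L_i(\mu_i),\tag{1}$$
so the result is again a witness.

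Moves define a finite directed graph on the witnesses. Let $\mathcal W$ be a strongly connected component with no outgoing arc, and let $R$ be the set of players who are active in at least one witness of $\mathcal W$. If $R=\varnothing$, we are done. Otherwise, fix $Y\in\mathcal W$. For each $i\in R$, let $Y^i\in\mathcal W$ be a witness in which $i$ is active. We make two observations.

- We have $\lambda_i(Y_i)<L_i(\mu_i)$. This strict inequality holds in $Y^i$, and every move preserves it by (1) and monotonicity. Moreover, $Y$ is reachable from $Y^i$.
- Every item that is tight for $i$ belongs in $Y$ to a member of $R$. In $Y^i$, player $i$ owns the item or can take it. From there $Y$ is reachable within $\mathcal W$, where only members of $R$ receive items.

Multiply by $1+\varepsilon$ the multipliers of the players in $R$ and the prices of their items in $Y$. For small $\varepsilon>0$, the multipliers stay at most $1$ and (a) is preserved. Condition (c) is preserved by the first observation and continuity. Condition (b) is preserved for players outside $R$, since prices only rise. For $i\in R$, the prices of her tight items are scaled together with $\mu_i$ by the second observation, and her strict inequalities survive. This contradicts maximality. ∎

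We can now prove the main result of this section. The idea is to let the players spend between half and all of their budgets in the market, and then to raise their payments until nothing is left. The markup has two roles: it absorbs this raise, and it makes the ignored items unaffordable.

**Theorem 3.** *For additive valuations, $\mathrm{MA}_2$ is reliable, its LPoA is $3$, and its LPoS is at most $2$.*

*Proof.* The LPoA is given by Theorem 1. Apply Lemma 2 with $a_{ij}=v_{ij}$, $\kappa_i=c_i/2$ and $L_i\equiv c_i/2$. Let $s_i=\pi(Y_i)$. By (c) we have $s_i\le c_i$, and by (d) we have $s_i\ge c_i/2$ whenever $\mu_i<1$. For $j\in Y_i$, set
$$p_j=\begin{cases}\pi_j,&\text{if }\mu_i\ge1/2,\\ \pi_j\,c_i/s_i,&\text{if }\mu_i<1/2.\end{cases}$$
Then $\pi_j\le p_j\le2\pi_j$ and $p(Y_i)\le c_i$. By (a), we also have $p_j\le v_{ij}$ for $j\in Y_i$. By (b), an item of price zero is worthless to everybody, so its allocation is irrelevant.

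We show that the supporting bids of $(Y,p)$ form an equilibrium. Consider an affordable deviation of player $i$, in which she loses $T\subseteq Y_i$ and gains $S\subseteq M\setminus Y_i$. Then
$$p(Y_i\setminus T)+2p(S)\le c_i,\tag{2}$$
and her utility increases by at most
$$\Delta=\big[v_i(S)-2p(S)\big]-\big[v_i(T)-p(T)\big].$$
By (2), every $j\in S$ has $\pi_j\le c_i/2$. So (b) gives $v_i(S)\le\pi(S)/\mu_i$.

If $\mu_i\ge1/2$, the first bracket is non-positive and the second is non-negative, so $\Delta\le0$. If $\mu_i<1/2$, then $p(Y_i)=c_i$, and (2) yields
$$2\pi(S)\le2p(S)\le p(T)\le2\pi(T).$$
Since $v_i(T)\ge\pi(T)/\mu_i$ by (a), we obtain
$$\Delta\le\Big(\frac1{\mu_i}-2\Big)\big(\pi(S)-\pi(T)\big)\le0 .$$

It remains to bound the liquid welfare of $Y$. By (a), $w_i(Y_i)\ge\min\{c_i,s_i/\mu_i\}\ge s_i$. We claim that every bundle $S$ satisfies
$$w_i(S)-\pi(S)\le w_i(Y_i).\tag{3}$$
If some $j\in S$ has $\pi_j<\mu_iv_{ij}$, then (e) gives $s_i+\pi_j\ge c_i$, so the left side is at most $s_i$. Otherwise $\pi(S)\ge\mu_iw_i(S)$, so the left side is at most $(1-\mu_i)c_i$. This is zero if $\mu_i=1$. If $\mu_i<1$, it is at most $\min\{c_i,c_i/(2\mu_i)\}\le w_i(Y_i)$.

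Summing (3) over the bundles of an optimal allocation gives $\mathrm{OPT}\le\mathrm{LW}(Y)+\pi(M)\le2\,\mathrm{LW}(Y)$. ∎

In this equilibrium, both winning and losing bids may exceed values and budgets, although payments never do. Theorem 5 below shows that some overbidding is unavoidable in $\mathcal S$.

## 4 Lower bounds for item-by-item auctions

Fix an equilibrium of an item-by-item auction, with allocation $X$. Let $p_j$ be the amount that the holder of item $j$ pays for it, with $p_j=0$ if $j$ is unsold. The holder cannot win $j$ for less. The other players pay nothing in the auction for $j$, since they could send the null message there.

For a player $k$ who does not hold $j$, let $q_{kj}\in[0,\infty]$ be the infimum of the payments at which she can win $j$ by deviating. Let $q_j$ be the maximum of $q_{kj}$ over all such players, and define
$$\mathrm{cost}_i(S)=p(S\cap X_i)+q(S\setminus X_i).$$
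Player $i$ can obtain a superset of $S$ for at most $\mathrm{cost}_i(S)+\delta$, for any $\delta>0$. Hence
$$\mathrm{cost}_i(S)<c_i\quad\Longrightarrow\quad v_i(S)-\mathrm{cost}_i(S)\le v_i(X_i)-p(X_i).\tag{4}$$

The next lemma is a converse of Theorem 1: a small LPoA forces a small markup, whatever the rules of the auction.

**Lemma 4.** *Suppose that an item-by-item auction is reliable for additive valuations, with LPoA $\rho<\infty$. Then $q_j\le(\rho-1)p_j$ for every item $j$, in every equilibrium of every instance with monotone valuations.*

*Proof.* Fix an equilibrium, an item $j$, a player $k$ who does not hold $j$, and a number $0<t<q_{kj}$. Let $i$ be the holder of $j$, or any player other than $k$ if $j$ is unsold. Let $j'\ne j$ be another item.

Take an auxiliary additive instance whose only positive value is $v_{ij'}=\varepsilon$. It has an equilibrium. Since $\rho<\infty$, player $i$ wins $j'$ there. She pays at most $\varepsilon$ for it and cannot win it for less. All other payments are zero.

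Combine the messages of the given equilibrium for item $j$ with those of the auxiliary equilibrium for all other items. Now consider the following additive instance, where $B=p_j+\varepsilon$.

- Player $i$ has budget $B$ and value $B$ for $j'$. If she holds $j$, she also has value $B$ for $j$.
- Player $k$ has budget $t$ and value $t$ for $j$.
- All other values are zero.

The combined profile is an equilibrium of this instance. Player $i$ receives every item she values at the least possible price, which is at most her value for it, and she stays within her budget. Player $k$ cannot afford $j$, and nobody other than $i$ pays anything.

The liquid welfare is $B$, while giving $j'$ to $i$ and $j$ to $k$ yields $B+t$. Thus $t\le(\rho-1)(p_j+\varepsilon)$. Letting $\varepsilon\to0$ and $t\to q_{kj}$ completes the proof. ∎

Call an equilibrium *$\gamma$-bounded* if $q_j=0$ for every unsold item, and $q(S)\le\gamma w_i(S)$ for every $i$ and every $S\subseteq X_i$. This covers two cases.

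- In an auction of $\mathcal S$, call the bids *$\gamma$-conservative* if the bids of each player $i$ on each bundle $S$ sum to at most $\gamma w_i(S)$; *conservative* means $\gamma=1$. An equilibrium with such bids is $\gamma$-bounded, because $q_j$ is at most the winning bid.
- Under the hypothesis of Lemma 4, every equilibrium with subadditive valuations is $(\rho-1)$-bounded. Indeed, for $S\subseteq X_i$ we have $p(S)\le c_i$ and $p(S)\le v_i(X_i)-v_i(X_i\setminus S)\le v_i(S)$.

Here and below, instances are padded with worthless items and zero-valued players when necessary.

**Theorem 5.** *Let $n\ge4$ and $m\ge5$. There is an additive instance in which no item-by-item auction has a $\gamma$-bounded equilibrium for any $\gamma<\frac{1+\sqrt3}{2}$. Consequently, no auction in $\mathcal S$ has an equilibrium with conservative bids in this instance, and every item-by-item auction that is reliable for additive valuations has LPoA at least $\frac{3+\sqrt3}{2}$.*

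*Proof.* Let $d=\sqrt3-1$. For $\gamma<\frac{1+\sqrt3}{2}$ we have
$$\gamma<2d,\qquad\gamma d<1,\qquad\gamma-1<d/2 .$$
The items are $e,x_1,y_1,x_2,y_2$. For $k=1,2$, there is a *large* player $k$ with budget $1$ and a *small* player $k$ with budget $d$. Both have value $4$ for each of $x_k$ and $y_k$. The two large players also have value $6$ for $e$. All other values are zero.

Suppose that a $\gamma$-bounded equilibrium exists. Then $q_j=0$ unless $j$ is held by a player who values it.

Large player $k$ cannot hold both $x_k$ and $y_k$. If she did, small player $k$ would have value zero, and (4) would give $q_{x_k},q_{y_k}\ge d$. This contradicts $q_{x_k}+q_{y_k}\le\gamma<2d$.

At least one large player does not hold $e$, and so has value at most $4$. Applying (4) to her and the bundle $\{e\}$ gives $q_e\ge1$. Hence the other large player, say large player 1, holds $e$.

If large player 1 held neither $x_1$ nor $y_1$, then $q_{x_1}+q_{y_1}\le\gamma d<1$. The bundle $\{x_1,y_1\}$, of value $8$, would then violate (4) for her. So she holds exactly one of these items, say $x_1$, and
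$$q_{x_1}\le\gamma-q_e\le\gamma-1<d/2 .$$

Now consider small player 1. If she does not hold $y_1$, or holds it at a price $p_{y_1}>q_{x_1}$, then the bundle $\{x_1\}$ violates (4). Otherwise, $\{x_1,y_1\}$ costs her at most $2q_{x_1}<d$ and violates (4). This is a contradiction in every case. ∎

For submodular valuations, no finite bound is possible. Assuming that the players overbid by at most a constant factor does not restore existence either.

**Theorem 6.**

*(i) For $m\ge4$, no item-by-item auction that is reliable for submodular valuations has finite LPoA.*

*(ii) For $m=k^2$, there is a submodular instance in which no item-by-item auction has a $\gamma$-bounded equilibrium for any $\gamma<\sqrt m-1$.*

*Proof.* (i) Suppose the LPoA is $\rho<\infty$, and let $H=2\rho$. Take two disjoint pairs of items $A$ and $B$. Let $v_1(S)$ be $H$ times the number of sets $\{a,b\}$, with $a\in A$ and $b\in B$, that $S$ intersects. Let $v_2(S)$ be the number of sets among $A$ and $B$ that $S$ intersects. Both are coverage functions, and hence submodular. Both budgets are $10H$, so all deviations below are affordable.

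Consider an equilibrium. Player 2 pays at most $2$, so by Lemma 4 every item outside $X_1$ has $q_j<H$. If $X_1$ contained neither $A$ nor $B$, adding some item would increase $v_1$ by at least $H$. So we may assume that $A\subseteq X_1$.

Both items of $B$ have price zero. This is clear for items that player 2 does not hold, since they add no value to their holders. If she holds both, she can drop either at no loss. If she holds one, the other has $q_j=0$ by Lemma 4, and she can switch to it.

By Lemma 4, the bundle $B$ therefore costs player 1 nothing, and it gives her maximum value. So $p(A)=0$, and then $q(A)=0$. Player 2 now gains by adding an item of $A$, a contradiction.

(ii) Arrange the items in a $k\times k$ grid, and give two players budget $1$ each. Let $r_1(S)=|S|+m$ if $S$ contains a row, and $r_1(S)=|S|$ otherwise. Define $r_2$ likewise with columns. Using the known device of representing strictly monotone preferences by submodular functions, set
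$$v_i(S)=2^{m+1}\big(1-2^{-r_i(S)}\big).$$
To check submodularity, let $S\subsetneq T$ and $j\notin T$. The marginal value of $j$ at $S$ is at least $2^{m-r_i(S)}\ge2^{m+1-r_i(T)}$, which exceeds its marginal value at $T$.

Consider a $\gamma$-bounded equilibrium. Every row meets every column, so by symmetry we may assume that $X_1$ contains no row. Then every row is worth at least $v_1(X_1)+1$ to player 1. Her costs for the $k$ rows sum to $p(X_1)+q(M\setminus X_1)\le1+\gamma<k$. So some row costs less than $1$, which contradicts (4). ∎

Part (i) does not rely on binding budgets. Part (ii) does, since without budgets SSPA has a conservative equilibrium in every submodular instance [Christodoulou et al., 2016].

## 5 More complex auctions

We now allow the outcome to depend on all messages jointly. We first reduce the design of a reliable auction to a combinatorial problem.

A *proposal* consists of an allocation $X$, payments $P_i\ge0$, and price lists $f_i:2^M\to\mathbb R_{\ge0}$. An instance *accepts* the proposal if, for every player $i$,
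$$P_i\le w_i(X_i),\qquad\text{and}\qquad v_i(S)-f_i(S)\le v_i(X_i)-P_i\ \text{ whenever }f_i(S)<c_i .\tag{5}$$
A proposal is *$\rho$-safe* for a class of instances if $\mathrm{OPT}\le\rho\,\mathrm{LW}(X)$ in every instance of the class that accepts it.

**Lemma 7.** *For every class of instances and every $\rho\ge1$, there is an auction with LPoA at most $\rho$ in which every $\rho$-safe proposal is an equilibrium outcome of every instance that accepts it.*

*Proof.* Player $i$ sends a bundle $S_i$, a number $t_i\ge0$, and optionally a $\rho$-safe proposal. If all players send the same proposal and all numbers are zero, the proposal is carried out.

Otherwise there is a *dispute*. Every player pays $t_i$, plus a fine of $1$ if she sent a proposal. If some number is positive, the first player $i$ with the largest number is *served*. She receives $S_i$ and additionally pays the largest price $f_i(S_i)$ among the proposals of the others, or zero if there are none. Nobody else receives anything. Sending $t_i=0$ and no proposal is a null message.

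Consider a profile in which a proposal is carried out. The best deviations of player $i$ are to receive and pay nothing, or to buy a bundle $S$ for $f_i(S)+t$ with an arbitrary $t>0$. So the profile is an equilibrium if and only if (5) holds. In that case, safety gives the bound $\rho$.

Now consider an equilibrium with a dispute. Players who are not served must pay nothing, so they send zero and no proposal. A served player would then gain by halving her number, so nobody is served. Any player can now buy $M$ at an arbitrarily small price. Hence all valuations are zero and $\mathrm{OPT}=0$. ∎

**Theorem 8.** *There is an auction that is reliable for monotone valuations, with LPoA $2$ and LPoS $1$. For all $n,m\ge2$, every auction that is reliable for additive valuations with private budgets has LPoA at least $2$.*

*Proof.* Given an instance, let $X$ be an optimal allocation, and let $P_i=w_i(X_i)$ and $f_i=w_i$. The instance accepts this proposal, because $f_i(S)<c_i$ implies $f_i(S)=v_i(S)$.

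Let $(v',c')$ be any instance that accepts it. Every bundle $S$ satisfies
$$w_i'(S)\le f_i(S)+w_i'(X_i).$$
This is immediate if $f_i(S)\ge c_i'$ or $v_i'(X_i)\ge c_i'$, and follows from (5) otherwise. For every allocation $O$, the optimality of $X$ and (5) give $\sum_if_i(O_i)\le\sum_iP_i\le\mathrm{LW}'(X)$. Hence $\mathrm{OPT}'\le2\,\mathrm{LW}'(X)$. So the proposal is $2$-safe, and Lemma 7 gives the upper bounds.

For the lower bound, let two additive players have budget $2$, value $1$ for item 1, and value $\varepsilon\in(0,1)$ for item 2. Take an equilibrium, and name the players so that player 2 does not receive item 1. Let $P\le1+\varepsilon$ be the payment of player 1.

If $P=0$, replace $v_1$ by zero. The profile remains an equilibrium, its liquid welfare is at most $\varepsilon$, and $\mathrm{OPT}\ge1$.

If $P>0$, lower the budget of player 1 to $P$ and multiply her values by $K=2/\varepsilon$. An affordable deviation gives her some bundle $S$ for a payment $P'\le P$. It was not profitable before, so $v_1(S)-v_1(X_1)\le P'-P\le0$. Therefore $K\big(v_1(S)-v_1(X_1)\big)\le P'-P$, and the profile remains an equilibrium. Its liquid welfare is at most $P+\varepsilon$, while giving item 2 to player 1 and item 1 to player 2 yields $P+1$.

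In both cases the ratio is at least $\frac{P+1}{P+\varepsilon}\ge\frac{2+\varepsilon}{1+2\varepsilon}$, which tends to $2$ as $\varepsilon\to0$. ∎

## 6 Known budgets

In this section the budget vector is fixed, and the auction may depend on it. We first show that this does not help for any class of valuations that contains the unit-demand ones.

**Theorem 9.** *Let $n,m\ge2$, and let all budgets be known to equal $1$. Every auction that is reliable for unit-demand valuations has LPoA at least $2$.*

*Proof.* Let two players have value $1$ for item 1, and let all other values be zero. Take an equilibrium. If neither of them receives item 1, the LPoA is infinite. So assume that player 1 receives it.

Add $1$ to her value for every non-empty bundle, which keeps her valuation unit-demand. Her utility increases by $1$, and that of any deviation by at most $1$, so the profile remains an equilibrium. Its liquid welfare is $1$. Giving item 2 to player 1 and item 1 to player 2 yields $2$. ∎

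In this proof, the winner of a valuable item turns out to be satisfied by a cheap one. For additive players, an auction can rule this out by offering the cheap item as an add-on, provided that the winner has enough budget left to buy it. We therefore charge the winners of expensive items only part of what they could pay.

**Theorem 10.** *For all $n$, $m$ and known budgets, there is an auction that is reliable for additive valuations and has LPoA at most $\sqrt3$.*

*Proof.* Let $\rho=\sqrt3$. For $\mu\in[0,1]$, define
$$\theta(\mu)=\frac{\rho}{\rho+\mu},\qquad L(\mu)=\rho\,\theta(\mu)-1>0 .$$
We will use two facts:
$$1+L(\mu)+\mu\,\theta(\mu)=\rho,\qquad(\rho-\mu)L(\mu)\ge\mu(1-\mu).\tag{6}$$
The first is immediate. After multiplication by $\rho+\mu$, the second becomes $g(\mu)\ge0$, where
$$g(\mu)=\mu^3+\sqrt3\,\mu^2-(3+\sqrt3)\mu+3\sqrt3-3 .$$
This function is convex on $[0,1]$, with $g(4/5)>0.03$ and $-0.05<g'(4/5)<0$. So its tangent at $4/5$, and hence $g$ itself, is positive on $[0,1]$.

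By Lemma 7, it suffices to find, for each additive instance, a $\rho$-safe proposal that it accepts.

*The proposal.* Apply Lemma 2 with $a_{ij}=\min\{v_{ij},c_i\}$, $\kappa_i=\infty$ and $L_i=c_iL$. Fix a player $i$. When discussing her, we measure money in units of her budget, so that $c_i=1$. We write $\mu=\mu_i$, $\theta=\theta(\mu)$, $L=L(\mu)$ and $s=\pi(Y_i)$. By (b), every bundle satisfies
$$\pi(S)\ge\mu\,w_i(S).\tag{7}$$

If $s\le\rho-1$, call the player *light*. Set $X_i=Y_i$, $P_i=w_i(Y_i)$ and $f_i=w_i$.

Otherwise call her *heavy*, and let $h$ be the most expensive item of $Y_i$. By (c) and (a),
$$s\le L+\pi_h\le L+\mu .\tag{8}$$
Hence $\mu a_{ih}\ge\pi_h>\rho-1-L=\mu\theta$, so $w_i(\{h\})>\theta$. Set $X_i=\{h\}$ and $P_i=\theta$, and leave the rest of $Y_i$ unsold. Her price list is
$$f_i(S)=\begin{cases}w_i(S),&\text{if }h\notin S,\\ \theta+v_i(S\setminus\{h\}),&\text{if }h\in S.\end{cases}$$

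The instance accepts this proposal. We have $P_i\le w_i(X_i)$, and if $f_i(S)<1$, then $v_i(S)-f_i(S)$ equals either $0$ or $v_i(X_i)-P_i$.

*Safety.* Let $v'$ be additive valuations that accept the proposal with the same budgets. We show that every player $i$ and bundle $S$ satisfy
$$w_i'(S)-\pi(S)+\pi(Y_i)\le\rho\,w_i'(X_i).\tag{9}$$
Since $Y$ partitions $M$, summing (9), in the original units, over an allocation that is optimal for $v'$ proves safety.

*Case 1: $v_i'(X_i)<1$.* Write $w_i'(X_i)=v'_i(X_i)=P_i+u$, where $u\ge0$. We have $w_i'(S)\le w_i(S)+u$. This is trivial if $w_i(S)=1$; otherwise $f_i(S)\le w_i(S)<1$, and it follows from (5). By (7), the left side of (9) is at most $1-\mu+u+s$. So it suffices to show that
$$1-\mu+s\le\rho P_i .$$
For a heavy player, (8) gives $1-\mu+s\le1+L=\rho P_i$. For a light player, $P_i<1$ implies $P_i=v_i(Y_i)\ge s/\mu$, by (a). Therefore $\rho P_i-s\ge(\rho-\mu)s/\mu\ge1-\mu$. The last step is trivial if $\mu=1$, and follows from (d) and (6) otherwise.

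*Case 2: $v_i'(X_i)\ge1$.* The right side of (9) is $\rho$. For a light player, the left side is at most $1+s\le\rho$. For a heavy player, there are three possibilities.

- If $h\in S$, the left side is at most $1-\pi_h+s\le1+L\le\rho$, by (8).
- If $h\notin S$ and $v_i(S)\ge1-\theta$, then (7), (8) and (6) bound the left side by $1-\mu(1-\theta)+L+\mu=\rho$.
- If $h\notin S$ and $v_i(S)<1-\theta$, then $f_i(S\cup\{h\})<1$. Applying (5) to $S\cup\{h\}$ and using the additivity of $v_i'$ gives $v_i'(S)\le v_i(S)$. By (7) and (8), the left side is at most $1-\mu+s\le1+L\le\rho$.

This proves (9) and the theorem. ∎

Our last result shows that the tension in this proof is real. A high payment leaves the winner unable to reveal her interest in other items, while a low payment fails to certify her value.

**Theorem 11.** *For $n\ge2m$, there are known budgets for which every auction that is reliable for additive valuations has LPoA at least $\frac{3}{2(1+2^{-m})}$.*

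*Proof.* Let $\beta_k=2^{-k}$. For each $k\in[m]$ there are two players of *level* $k$. They have budget $\beta_k$, value $\beta_k$ for item $k$, and, if $k<m$, value $\beta_k/3$ for item $k+1$. All other values are zero.

Take an equilibrium. For each $k<m$ such that a player of level $k$ holds item $k$, let $P$ be her payment, and modify her valuation as follows.

1. If she also holds item $k+1$, raise her value for it to $\beta_k$. No outcome gains more than her current one.
2. If she does not hold item $k+1$ and $P>2\beta_k/3$, add $\beta_k$ to her values for both items. No affordable deviation gives her both, since it would originally have had utility at least $\beta_k/3>\beta_k-P$. So no affordable deviation gains more than her current outcome.
3. If she does not hold item $k+1$ and $P\le2\beta_k/3$, set her values for items $k$ and $k+1$ to $2\beta_k/3$ and $0$. Her utility remains non-negative, and she cannot obtain item $k$ for less than $P$.

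The profile is thus an equilibrium of the modified instance. Let $J$ be the set of levels modified by rule 1 or 2, and let $C=\sum_{k\in[m]}\beta_k$ and $D=\sum_{k\in J}\beta_k$.

Charge the contribution of each player to the lowest-numbered item that she holds and values. An item $k\in J$ is charged $\beta_k$, and item $m$ is charged at most $\beta_m$. Any other item $k$ is charged at most $2\beta_k/3$: the charge comes from a player modified by rule 3, or from a player of level $k-1$ with value $\beta_{k-1}/3$. Hence
$$\mathrm{LW}\le\tfrac23C+\tfrac13D+\tfrac13\beta_m .$$

Now, for each $k\in J$, give item $k+1$ to the modified player of level $k$, who then contributes $\beta_k=2\beta_{k+1}$. Give every remaining item to an unmodified player of its own level. This shows that $\mathrm{OPT}\ge C+D/2\ge1/2$. Therefore
$$\mathrm{LW}\le\tfrac23\,\mathrm{OPT}+\tfrac13\beta_m\le\tfrac23\,(1+2^{-m})\,\mathrm{OPT}.\qquad∎$$

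## 7 Conclusions and possible extensions

Requiring a pure equilibrium in every instance separates simple from complex deterministic auctions. For additive players, a small change to the second price rule guarantees existence with LPoA $3$. No reliable item-by-item auction matches the bound of $2$ that complex auctions achieve, and none has a finite bound for submodular players.

Two constants remain undetermined. For item-by-item auctions with additive valuations, the optimum lies in $[\frac{3+\sqrt3}{2},3]$. In particular, is $\mathrm{MA}_\gamma$ reliable for some $\gamma<2$? For arbitrary auctions with known budgets and additive valuations, the optimum lies in $[\frac32,\sqrt3]$. It would also be valuable to beat $2$ there with a natural auction.

Our existence proof does not give an efficient algorithm, so the complexity of finding an equilibrium of $\mathrm{MA}_2$ is open. Finally, gross substitutes valuations lie between the classes of Theorems 3 and 6. Does some constant markup guarantee an equilibrium for them under budget constraints?

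## References

- Y. Azar, M. Feldman, N. Gravin and A. Roytman. Liquid price of anarchy. *SAGT*, 2017.
- M. Babaioff, S. Dobzinski and S. Oren. Combinatorial auctions with endowment effect. *EC*, 2018.
- M. Babaioff, N. Nisan and I. Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. *Mathematics of Operations Research*, 2021.
- S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. *AAAI*, 2019.
- S. Barman, S. K. Krishnamurthy and R. Vaish. Finding fair and efficient allocations. *EC*, 2018.
- K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. *SODA*, 2011.
- I. Caragiannis and A. A. Voudouris. The efficiency of resource allocation mechanisms for budget-constrained users. *EC*, 2018.
- D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM Journal on Computing*, 2010.
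- G. Christodoulou, A. Kovács and M. Schapira. Bayesian combinatorial auctions. *Journal of the ACM*, 2016.
- R. Colini-Baldeschi, S. Klumper, T. Kroll, S. Leonardi, G. Schäfer and A. Tsikiridis. Optimal type-dependent liquid welfare guarantees for autobidding agents with budgets. arXiv:2506.20908, 2025.
- V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka and C. Wilkens. Pacing equilibrium in first price auction markets. *Management Science*, 2022.
- S. Dobzinski and R. Paes Leme. Efficiency guarantees in auctions with budgets. *ICALP*, 2014.
- S. Dughmi, A. Eden, M. Feldman, A. Fiat and S. Leonardi. Lottery pricing equilibria. *EC*, 2016.
- P. Dütting and T. Kesselheim. Best-response dynamics in combinatorial auctions with item bidding. *SODA*, 2017.
- M. Feldman, G. Shabtai and A. Wolfenfeld. Two-price equilibrium. *AAAI*, 2022.
- T. Kroll, G. Schäfer and A. Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.
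- E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 1999.
- V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.
- A. A. Voudouris. Simple combinatorial auctions with budget constraints. arXiv:2007.14274, 2020.
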